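# Transient Limits for a Class of Systems with a Smoothly Time-Varying Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the smoothness of the scheduling variable limits the transients of systems with a time-varying structure, in the sense of Ordóñez and Passino. The plants are convex interpolations of known linear strict feedback pieces of order $n$. Their coefficients are bounded, and their input functions are positive and bounded away from zero, independently of $n$. Suppose that the first $r$ derivatives of the scheduling variable are bounded by one, where $1\le r\le n$. For the worst plant, the least peak of the state that a causal controller can guarantee from the unit ball is

$$\exp\left(\frac{\pi}{3}\,\frac{n^{3/2}}{\sqrt r}+O(n\log n)\right),$$

uniformly in $r$. The lower bound holds for every deterministic causal controller, and the upper bound is attained by linear dynamic feedback. The leading term dominates when $r=o(n/\log^2 n)$, and two pieces with a scalar scheduling variable already produce it. A guarantee of the time-invariant order $e^{O(n)}$ requires a number of derivatives proportional to $n$.

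## 1 Introduction

Ordóñez and Passino [1] extended adaptive backstepping [2, 3] to plants made of finitely many strict feedback pieces, which are blended by functions of a scheduling variable $v$. For a plant of order $n$, they assume that $v$ and its first $n-1$ derivatives are bounded and measured. Their result is semi-global, and they use an $\mathcal L_\infty$ bound on the transient to choose compact sets that contain the state. It is natural to ask how small such sets can be under any design, and what is lost when fewer derivatives of $v$ have a known bound.

Stability alone does not answer these questions. Under suitable bounds on the uncertainty, triangular systems can be stabilized with no information about its rate of change, by linear feedback [4, 5] or by robust backstepping [6]. There are also adaptive designs for time-varying parameters [7, 8]. These works construct particular controllers. The rapid growth of gains in a recursive design is well known [6], but it does not show what every controller must pay.

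The lower bounds that we know concern other limitations. Peaking results [9, 10] give the overshoot caused by fast closed-loop poles, and [11] gives the gain needed to converge by a deadline. The closest results on dependence on the order come from learning-based control, where regret and sample complexity can be exponential in $n$ [12, 13, 14]. In those results the plant is unknown. We know of no earlier bound that relates the optimal transient of a known plant to its order and to the smoothness of its schedule.

In this paper we obtain such a bound for linear pieces with uniformly bounded coefficients and uniformly positive input functions. When $r\ge1$ derivatives of $v$ are bounded by one, the logarithm of the optimal worst-case peak is $\frac{\pi}{3}n^{3/2}/\sqrt r$, up to $O(n\log n)$. The lower bound imposes no convergence rate and no input constraint. The controller may know the pieces and measure the state and every derivative of $v$, and it lacks only the future of $v$. Since our examples belong to the class of [1], the lower bound also applies to adaptive controllers for that class.

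Several of our tools are standard. The states reached in closed loop form a controlled invariant set, a viewpoint familiar from gain scheduling [15]. We use the classical meromorphic continuation of the Mellin transform [16]. The two analytic estimates obtained from it are quantitative relatives of the Borel extension problem in Denjoy–Carleman classes [17]. The controller combines a truncation of Silverman's canonical form [18], the design of closed-loop responses one disturbance at a time [19], and a scaled peak-to-peak small gain argument [20].

## 2 Causal Control under a Smooth Schedule

The systems of [1] have the form

$$\dot x_i=\sum_{j=1}^R\rho_j(v)\left(\phi_i^j(X_i)+\psi_i^j(X_i)\,x_{i+1}\right),\qquad i=1,\dots,n, \tag{1}$$

where $X_i=[x_1,\dots,x_i]^\top$ and $x_{n+1}=u$. Let $n\ge2$ and $\kappa\ge2$. We denote by $\mathcal C_n(\kappa)$ the class of plants (1), with any number $R$ of pieces, for which the $\psi_i^j$ are constants and

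$$\phi_i^j(X_i)=\sum_{l\le i}a_{il}^jx_l,\qquad |a_{il}^j|\le\kappa,\qquad \kappa^{-1}\le\psi_i^j\le\kappa .$$

The scheduling variable lies in the simplex $\{v\in\mathbb R^{R-1}:v_j\ge0,\ \sum_jv_j\le1\}$. The interpolating functions are $\rho_j(v)=v_j$ for $j<R$ and $\rho_R(v)=1-\sum_jv_j$. They can be extended outside the simplex so that the assumptions of [1] hold.

Let $\mathcal V_r$ be the set of infinitely differentiable schedules $v(t)$, $t\ge0$, with values in the simplex, such that each derivative is bounded and

$$\sum_j|v_j^{(m)}(t)|\le1,\qquad 1\le m\le r .$$

Thus every schedule satisfies the smoothness hypothesis of [1], but only $r$ derivatives have a bound that is known in advance.

A *causal controller* assigns a locally integrable input to each initial state and schedule. If two schedules agree on $[0,t]$, the inputs assigned to them from the same initial state must agree almost everywhere on $[0,t]$. This includes every well-posed deterministic feedback law, whether nonlinear, dynamic or adaptive. With $|\cdot|$ denoting the maximum norm, define

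$$P_n(r)=\sup_{\text{plant}\,\in\,\mathcal C_n(\kappa)}\ \inf_{\text{causal controller}}\ \sup_{v\in\mathcal V_r,\ |X_n(0)|\le1,\ t\ge0}|X_n(t)| .$$

The controller is chosen after the plant.

For comparison, suppose that $v$ is constant, and write $D=d/dt$. By induction on $j$, the change of coordinates $z_j=(D+1)^{j-1}x_1$ and its inverse have norms $\kappa^{O(n)}$. The input that makes $z_{n+1}=0$ gives $\dot z_j=-z_j+z_{j+1}$, so $|z|$ does not increase. Hence each frozen plant can be stabilized with peak $\kappa^{O(n)}$.

For $1\le r\le n$ we write

$$F(s)=\frac{\pi}{3\sqrt r}\,s^{3/2},$$

using the principal branch for complex $s$. For real $s>0$ we have $F'(s)=\frac\pi2\sqrt{s/r}$ and $0<F''(s)\le s^{-1/2}$. The letter $C$ denotes an absolute constant that may change from line to line, and $C_0,C_1,C_2\ge1$ are fixed absolute constants. Function norms are taken on $(0,\infty)$, and $W^{K,\infty}$ is the space of bounded functions with bounded weak derivatives up to order $K$.

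### 2.1 Transient Lower Bound Theorem

**Theorem 1:** *Let $n\ge2$ and $1\le r\le n$. There is a plant in $\mathcal C_n(2)$, with $R=n$ pieces, that has the following property. Take any causal controller and any initial state such that $\sup_t|x_1(t)|\ge1$ along the constant schedule $v\equiv0$. Then*

$$\sup_{v\in\mathcal V_r,\ t\ge0}|X_n(t)|\ \ge\ \exp\left(F(n)-Cn\log\frac{2n}{r}\right). \tag{2}$$

*There is also a plant in $\mathcal C_n(2)$ with $R=2$ pieces, and hence a scalar scheduling variable, for which the same statement holds with $F(n)$ replaced by $\left(1-C(rn)^{-1/14}\right)F(n)$.*

*Proof:* The proof has six steps. The first two show that the initial derivatives of a function with bounded derivatives nearly satisfy a linear relation. The others apply this relation to two futures of the same closed-loop trajectory.

*Step 1: An identity for $F$.* For $p>0$ and real $q$, let

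$$U(p,q)=\operatorname{Re}F(p+\mathrm iq)+\frac\pi2|q|,\qquad q_*(p)=2\sqrt{r(p+r)} .$$

For $q\ge0$ write $p+\mathrm iq=r(\alpha+\mathrm i\beta)^2$ with $\alpha>\beta\ge0$. Then $\alpha^2=\beta^2+p/r$, and $q=2r\alpha\beta$ increases with $\beta$. Since $F'=\frac\pi2(\alpha+\mathrm i\beta)$, we have $\partial U/\partial q=\frac\pi2(1-\beta)$. At $\beta=1$ we have $q=q_*(p)$ and

$$U=\frac{\pi r}3(\alpha^3-3\alpha)+\pi r\alpha=\frac{\pi r}{3}\alpha^3=F(p+r).$$

As $U$ is even in $q$, it follows that

$$\max_qU(p,q)=U(p,\pm q_*(p))=F(p+r),\qquad U(p,q)\ge F(p)\ \text{ for }|q|\le q_*(p). \tag{3}$$

This identity is the source of the constant $\pi/3$. For $q\ge8(p+r)$ we have $\beta\ge2$, and so $\partial U/\partial q\le-\pi/2$. Therefore

$$\int_{\mathbb R}e^{U(p,q)}dq\le18(p+r)e^{F(p+r)} . \tag{4}$$

*Step 2: A relation among initial derivatives.* Let $K\ge2$ and $N=K+r$. Suppose that $h\in W^{K,\infty}$ satisfies

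$$\|h^{(l)}\|_\infty\le Ae^{F(l+r)}\quad(0\le l\le K),\qquad \|h^{(K-1)}\|_\infty,\ \|h^{(K)}\|_\infty\le B .$$

Let $\Theta$ be an entire function with $|\Theta(s)|\le\bar\Theta$ for $|\operatorname{Im}s|\le2\sqrt{rN}$. We claim that

$$\left|\sum_{l=1}^{K-1}h^{(l)}(0)\,e^{-F(l)}\Theta(l)\right|\le C_0N^3\bar\Theta\left(e^{2r}A+e^{-F(K-1/2)}B\right). \tag{5}$$

For $0\le l\le K-1$ and $0<\operatorname{Re}\omega<1$, define

$$E(l+\omega)=\Gamma(1+\omega)\int_0^\infty\frac{h^{(l)}(t)-h^{(l)}(0)}{t^{1+\omega}}\,dt . \tag{6}$$

For $1\le l\le K-1$, any $\tau>0$, and $|\operatorname{Re}\omega|<1$, consider

$$\begin{aligned}\Gamma(2+\omega)\Bigg[&\int_0^\tau\frac{h^{(l-1)}(t)-h^{(l-1)}(0)-th^{(l)}(0)}{t^{2+\omega}}\,dt\\&+\int_\tau^\infty\frac{h^{(l-1)}(t)-h^{(l-1)}(0)}{t^{2+\omega}}\,dt-h^{(l)}(0)\frac{\tau^{-\omega}}{\omega}\Bigg].\end{aligned} \tag{7}$$

If $\operatorname{Re}\omega<0$, the terms containing $h^{(l)}(0)$ cancel, and (7) is the definition of $E((l-1)+(1+\omega))$. If $\operatorname{Re}\omega>0$, write $\tau^{-\omega}/\omega=\int_\tau^\infty t^{-1-\omega}dt$ and integrate by parts. This again gives $E(l+\omega)$. Hence $E$ is meromorphic for $0<\operatorname{Re}s<K$. Its only possible poles are the integers $l$, with residues $-h^{(l)}(0)$.

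Let $l+\omega=p+\mathrm iq$ with $|\operatorname{Re}\omega|\le\frac12\le|\omega|$. The bracket in (7) has modulus at most

$$\tau^{l-p}\left(\tau\|h^{(l+1)}\|_\infty+4\tau^{-1}\|h^{(l-1)}\|_\infty+2\|h^{(l)}\|_\infty\right).$$

Take $\tau=e^{-F'(l+r)}$. Since $0<F''\le1$ on $[1,\infty)$, this is at most $CAe^{F(p+r)}$. Stirling's formula gives $|\Gamma(2+\omega)|\le C(1+|q|)^2e^{-\pi|q|/2}$. Thus, for $s=p+\mathrm iq$,

$$|E(s)e^{-F(s)}|\le CA(1+|q|)^2e^{F(p+r)-U(p,q)} . \tag{8}$$

Now integrate $Ee^{-F}\Theta$ around the region $\frac12\le p\le K-\frac12$, $|q|\le q_*(p)$. Its boundary has length at most $CN$, and $|q|\le2\sqrt{rN}\le 2N$ there. We bound $|Ee^{-F}|$ on each part.

- On the two parabolic arcs, (3) and (8) give $CN^2A$.
- On the left side they give $CN^2e^{2r}A$, because $F(r+\frac12)\le2r$.
- On the right side, (6) gives $|E|\le CB(1+|q|)e^{-\pi|q|/2}$. By (3), we obtain $CNe^{-F(K-1/2)}B$.

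The residue theorem proves (5).

*Step 3: The plants and the schedules.* We treat the two examples together. Each is specified by integers $d,N$ and a family $\mathcal J$ of sets whose union is $I=\{d,2d,\dots,N\}$.

- In Example A, $d=1$, $N=n-1$, and $\mathcal J$ consists of the singletons $\{1\},\dots,\{N\}$.
- In Example B, $d=\lceil(rn)^{2/7}\rceil$, $N$ is the largest multiple of $d$ less than $n$, and $\mathcal J=\{I\}$.

In both cases $N\ge n-d$ and $d\le2\sqrt{rn}$. If $N<r+2$, then $n\le16r$, and the theorem holds for any plant once $C$ is large enough. We therefore assume that $K=N-r\ge2$.

For $S\in\mathcal J$ put

$$c_i^S=2^{-r-2}\sum_{k\in S}(-1)^{i-k}\binom{r+1}{i-k},$$

where binomial coefficients outside their usual range are zero. Then $|c_i^S|\le\frac12$. Multiplying the power series of $(1-X)^{r+1}$ and $(1-X)^{-r-1}$ gives

$$\sum_{i=1}^l\binom{l+r-i}{r}c_i^S=2^{-r-2}\,\mathbf 1_{l\in S}. \tag{9}$$

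There is one piece for each $S$, with input functions $1+c_i^S$, and a last piece with input functions $1$. Every piece has $\phi_i=x_i$. The interpolated plant is

$$\dot x_i=x_i+(1+\delta_i(t))x_{i+1},\qquad \delta_i=\sum_{S\in\mathcal J}v_Sc_i^S . \tag{10}$$

It belongs to $\mathcal C_n(2)$, with $R=n$ in Example A and $R=2$ in Example B.

Let $\varepsilon>0$, to be fixed in Step 6, satisfy $\theta:=N\varepsilon e^r\le\frac1{16}$. Put $\lambda=r/(2N)$ and $L=1+\lambda^{-1}D$. Let $\mathcal W$ be the family of solutions of $L^rv=\sigma$ with zero initial conditions, where $\sigma$ is smooth, has each derivative bounded, and takes values in

$$\Delta=\Big\{\sigma:\ \sigma_S\ge0,\ \sum_S\sigma_S\le\varepsilon\Big\}.$$

The inverse of $L$ is convolution with $\lambda e^{-\lambda t}$, so $L^mv\in\Delta$ for $0\le m\le r$. Since $D^m=\lambda^m(L-1)^m$, we have

$$\sum_S|v_S^{(m)}|\le\varepsilon(r/N)^m,\qquad |\delta_i^{(m)}|\le\varepsilon(r/N)^m \tag{11}$$

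for $0\le m\le r$. In particular, $0\in\mathcal W\subset\mathcal V_r$.

Fix the controller and the initial state, and define

$$M_j=\sup_{v\in\mathcal W,\ t\ge0}|x_{j+1}(t)|\quad(0\le j\le N),\qquad M=\max_jM_j .$$

We have $M_0\ge1$, and we may assume that $M<\infty$. Boundedness and (10) imply

$$x_i(t)=-\int_t^\infty e^{t-t'}(1+\delta_i(t'))\,x_{i+1}(t')\,dt',\qquad i\le N.$$

Hence $M_{i-1}\le(1+\varepsilon)M_i$. As $N\varepsilon\le\frac1{16}$, this gives

$$M_l\le2M_j\qquad(0\le l\le j\le N). \tag{12}$$

*Step 4: Two futures of one trajectory.* Let $(\xi_0,\dots,\xi_N)$ be the value of $(x_1,\dots,x_{N+1})$ at some time $t_0$, under some schedule in $\mathcal W$. Let $S\in\mathcal J$, and put $\gamma=2^{-r-2}\lambda^r\binom Nr^{-1}$. We construct $f_0,f_1\in W^{N,\infty}$, each of which satisfies

$$\|f^{(j)}\|_\infty\le2M_j\quad(j\le N),\qquad |f^{(j)}(0)-\xi_j|\le\tfrac14M_j\quad(j<N), \tag{13}$$

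and such that

$$\left|f_1^{(l+r)}(0)-f_0^{(l+r)}(0)-\varepsilon\gamma\,\xi_l\mathbf 1_{l\in S}\right|\le8\theta^2M_l\qquad(1\le l<K). \tag{14}$$

Let $\varpi_l(t)=e^{-\lambda t}(\lambda t)^l/l!$ and

$$\varphi(t)=\binom Nr^{-1}\sum_{l=r}^N\binom lr\varpi_l(t)=\binom Nr^{-1}\frac{(\lambda t)^r}{r!}+O(t^{N+1})\qquad(t\to0).$$

We have $L\varpi_l=\varpi_{l-1}$, $L\varpi_0=0$ and $\sum_l\varpi_l=1$. Hence $0\le L^m\varphi\le1$ for every $m\ge0$.

Measure time from $t_0$. Continue $\sigma$ either by zero or by $\varepsilon(L^r\varphi)e_S$, where $e_S$ is the coordinate vector of $S$. The resulting schedules satisfy $v^1=v^0+\varepsilon\varphi e_S$. For both, $L^mv\in\Delta$ after $t_0$ for every $m$. For $m\le r$ this follows from the convolution formula, and for $m>r$ it follows from the bound on $L^m\varphi$. Thus (11) holds after $t_0$ for all $m$.

These continuations need not be smooth at $t_0$. Join the original $\sigma$ to either continuation by a smooth convex combination over a short interval after $t_0$. This gives a schedule in $\mathcal W$. By causality its trajectory passes through $\xi$, and it obeys the bounds $M_j$.

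Let the length of the interval tend to zero. The schedules converge uniformly, and $x_1,\dots,x_N$ are uniformly bounded and uniformly Lipschitz. Along a subsequence these states converge locally uniformly, while $x_{N+1}$ converges weak-$*$ in $\mathcal L_\infty$. Pass to the limit in the integral form of (10). For each of $v^0,v^1$ we obtain a solution of the first $N$ equations that starts at $(\xi_0,\dots,\xi_{N-1})$ and obeys the same bounds.

For either solution put $y_j=e^{-t}x_{j+1}$ and $f=y_0$. Then $\dot y_j=(1+\delta_{j+1})y_{j+1}$ for $j<N$, and so

$$f^{(j)}=\sum_{m=0}^jT_{j,m}\,y_{j-m},\qquad T_{j+1,m}=(1+\delta_{j+1-m})T_{j,m}+\dot T_{j,m-1}.$$

Here $T_{0,0}=1$, and $T_{j,m}=0$ unless $0\le m\le j$. Each $T_{j,m}$ is a polynomial in the $\delta_i$ and their derivatives of order at most $m$. Its constant term is $\mathbf 1_{m=0}$. By Pascal's rule, its linear part is

$$\sum_{i=1}^{j-m}\binom{j-i}{m}\delta_i^{(m)} . \tag{15}$$

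Give each factor $\delta_i^{(m)}$ the weight $\varepsilon(r/N)^m$, and give a monomial the product of the weights of its factors. Let $t_{j,\nu}$ be the total weight of the monomials of degree $\nu$ in $T_{j,0},\dots,T_{j,j}$, counted with multiplicity. The recursion gives

$$t_{j+1,\nu}=(1+\nu r/N)\,t_{j,\nu}+\varepsilon\,t_{j,\nu-1}.$$

By induction, $t_{j,\nu}\le\binom j\nu\varepsilon^\nu(1+\nu r/N)^j\le\theta^\nu$ for $j\le N$. The moduli of the nonconstant monomials therefore sum to at most $2\theta$, and those of degree at least two sum to at most $2\theta^2$. With (12), this gives $|f^{(j)}-y_j|\le4\theta M_j$, which proves (13).

At the initial time, the derivatives of $v^0$ and $v^1$ of order at most $N$ agree, except for order $r$. Thus $T_{l+r,m}(0)$ is the same for both futures when $m<r$, and its linear part is the same when $m>r$. For $m=r$, the linear parts differ by $\varepsilon\gamma\mathbf 1_{l\in S}$, by (9) and (15). All remaining differences come from monomials of degree at least two that multiply some $\xi_{l'}$ with $l'\le l$. They contribute at most $2\cdot2\theta^2\cdot2M_l$, which proves (14).

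*Step 5: Reduction to the levels in $I$.* For $\Lambda\ge1$, define

$$\mu_j=M_j\Lambda^je^{-F(j)},\qquad \mu=\max_{j\in I}\mu_j .$$

We claim that

$$\mu_j\le\Xi\mu\quad(0\le j\le N),\qquad\text{where }\Xi=\exp(C_1d^{3/2}). \tag{16}$$

For $j<d$, (12) gives $\mu_j\le2e^{F(d)}\mu_d$. It remains to consider $l<j<l+d$ with $l,l+d\in I$. Choose $\xi$ with $|\xi_j|\ge M_j/2$, so that $|f_0^{(j)}(0)|\ge M_j/4$ by (13). Put

$$\tilde f(t)=\Lambda^le^{-F(l)}f_0^{(l)}\left(\Lambda e^{-(F(l+d)-F(l))/d}\,t\right).$$

Both $\tilde f$ and $\tilde f^{(d)}$ are bounded by $2\mu$. The Taylor polynomial of $\tilde f$ at zero, of degree $d-1$, is therefore bounded by $4\mu$ on $[0,1]$. By Markov's inequality, each differentiation multiplies the maximum modulus of such a polynomial on $[0,1]$ by at most $2d^2$. Hence

$$\tfrac14M_j\Lambda^je^{-\bar F(j)}\le|\tilde f^{(j-l)}(0)|\le4(2d^2)^d\mu,$$

where $\bar F$ is the chord of $F$ on $[l,l+d]$. Since $l\ge d$, we have $\bar F(j)-F(j)\le d^{3/2}$, and (16) follows.

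*Step 6: Comparison.* Let $\bar\Theta=1$ in Example A and $\bar\Theta=e^{12rN/d^2}$ in Example B. Fix

$$\varepsilon=\frac{\gamma}{64N^3e^{2r}\Xi},\qquad \Lambda^r=\frac{32C_0N^3e^{2r}\bar\Theta\,\Xi}{\varepsilon\gamma}. \tag{17}$$

Then $\theta\le\frac1{16}$, $\Lambda\ge1$ and $8N\theta^2\Xi=\varepsilon\gamma/8$. We show that

$$\mu\le M\Lambda^Ne^{-F(K-1/2)} . \tag{18}$$

Choose $k\in I$ with $\mu_k=\mu$. If $k\ge K$, then (18) is immediate. Otherwise, apply Step 4 to a state with $|\xi_k|\ge M_k/2$ and to the set $S$ that contains $k$. Let

$$h(t)=\Lambda^r(f_1-f_0)^{(r)}(\Lambda t).$$

By (13) and (16), the hypotheses of Step 2 hold with $A=4\Xi\mu$ and $B=4\Lambda^NM$.

Take $\Theta=1$ in Example A and $\Theta(s)=e^{-3(s-k)^2/d^2}$ in Example B. In both cases $|\Theta|\le\bar\Theta$ on the required strip, $0<\Theta\le1=\Theta(k)$ on the real axis, and $\sum_{l\in S\setminus\{k\}}\Theta(l)\le\frac18$. By (14) and (16), the left side of (5) is at least

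$$\Lambda^r\left[\varepsilon\gamma\left(\tfrac12-\tfrac18\right)\mu-8N\theta^2\Xi\mu\right]=\tfrac14\Lambda^r\varepsilon\gamma\mu=8C_0N^3e^{2r}\bar\Theta\,\Xi\mu .$$

The right side of (5) is

$$4C_0N^3\bar\Theta\left(e^{2r}\Xi\mu+M\Lambda^Ne^{-F(K-1/2)}\right).$$

This proves (18). Since $1\le M_0=\mu_0\le\Xi\mu$, we conclude that

$$\log M\ge F(K-\tfrac12)-N\log\Lambda-\log\Xi .$$

It remains to estimate the terms. First,

$$F(n)-F(K-\tfrac12)\le(d+r+1)F'(n)\le Cn .$$

Next, $\binom Nr\le(eN/r)^r$ and $r^{-1}\log N\le1+\log(N/r)$. Thus (17) gives

$$\log\Lambda\le C\log\frac{2n}r+\frac Cr\left(\log\bar\Theta+\log\Xi\right).$$

In Example A, $\log\bar\Theta+\log\Xi$ is an absolute constant, and (2) follows. In Example B it is at most $C(rn)^{3/7}$. The additional loss is then at most $C\frac nr(rn)^{3/7}\le C(rn)^{-1/14}F(n)$. ∎

**Remark 1:** The hypothesis on $x_1$ holds in regulation from $x_1(0)=1$. It also holds for any controller that tracks the reference $2\sin t$ with error at most one, regardless of how the plant and the controller are initialized. Trajectory initialization [1, 2] therefore cannot avoid (2). There is no conflict with [1], where the transient bound concerns the transformed states and the compact sets are assumed to be large enough. Theorem 1 shows how large those sets must be if they are chosen using bounds on only $r$ derivatives of $v$.

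**Remark 2:** The variation responsible for the bound is small. By (11) and (17), along the schedules used in Example A the input functions stay within $n^{-3}$ of one, and their first $r$ derivatives are smaller than $n^{-3}$.

### 2.2 Performance Analysis: A Design That Attains the Leading Term

We now show that neither the powers of $n$ and $r$ nor the constant $\pi/3$ in Theorem 1 can be improved. The same identity (3) is used, this time to construct the closed-loop responses.

**Theorem 2:** *Let $n\ge2$, $1\le r\le n$ and $\kappa\ge2$. For every plant in $\mathcal C_n(\kappa)$ there is a finite-dimensional linear dynamic state feedback, started at zero, such that*

$$\max\{|X_n(t)|,|u(t)|\}\le\exp\big(F(n)+Cn\log(\kappa n)\big)\,e^{-t}\,|X_n(0)| \tag{19}$$

*for all $v\in\mathcal V_r$, all initial states and all $t\ge0$. Its coefficients depend on the pieces and on the current values of $v,\dots,v^{(r-1)}$. Its state also converges to zero exponentially.*

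*Proof:* We first prove (19) without the factor $e^{-t}$.

*Step 1: A truncated canonical form.* Write $a_{il}(t)$ and $\psi_i(t)$ for the interpolated coefficients. Their derivatives of orders $1,\dots,r$ are bounded by $2\kappa$. Put $\Psi_l=\psi_1\cdots\psi_{l-1}$. For $j\le n+1$, repeated differentiation gives $x_1^{(j-1)}=\sum_{l\le j}Z_{jl}x_l$, where $Z_{11}=1$ and

$$Z_{j+1,l}=Z_{j,l-1}\psi_{l-1}+\dot Z_{jl}+\sum_{i=l}^jZ_{ji}a_{il}. \tag{20}$$

Entries outside $1\le l\le j$ are zero, and $Z_{jj}=\Psi_j$. We claim that

$$|Z_{jl}|\le\Psi_lQ^{j-l}\quad(0\le j-l\le r),\qquad Q=6\kappa^2n^2 . \tag{21}$$

Each monomial in $Z_{jl}$ is produced by $j-1$ moves, starting in column $1$. The three terms of (20) give three kinds of move:

- An upward move multiplies by $\psi_i$ and passes from column $i$ to column $i+1$.
- A derivative move differentiates one factor and stays in the same column.
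- A downward move multiplies by $a_{ii'}$ and passes from column $i$ to a column $i'\le i$.

Ending in column $l$ requires an upward move from each of the columns $1,\dots,l-1$. One such move from each column supplies the factors of $\Psi_l$. There are $m=j-l$ other moves, so only derivatives of order at most $m$ occur. Each of these moves multiplies the bound on the monomial by at most $2\kappa^2$. A move that is not upward has at most $n$ positions and $2n$ forms. The number of monomials is therefore at most $\sum_{\nu\le m}(2n^2)^\nu\le(3n^2)^m$, which proves (21).

Define

$$z_j=\sum_{l>j-r}Z_{jl}x_l,\qquad \tilde x_j=\Psi_jx_j,\qquad 1\le j\le n+1 .$$

These expressions use derivatives of $v$ of order at most $r-1$. Choosing $z_{n+1}$ is equivalent to choosing $u$, and

$$\dot z_j=z_{j+1}+w_j,\qquad 1\le j\le n,$$

for a linear combination $w_j$ of the states. By (20), the coefficient of $x_l$ in $w_j$ is zero if $l>j+1-r$. It is $Z_{j+1,l}-Z_{j,l-1}\psi_{l-1}$ if $l=j+1-r$, and it is $\sum_{i>j-r}Z_{ji}a_{il}$ if $l\le j-r$. Using (21) and $\Psi_i\le\kappa^{i-l}\Psi_l$ for $i\ge l$, we obtain

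$$|z_j-\tilde x_j|\le\sum_{l<j}Q^{j-l}|\tilde x_l|,\qquad |w_j|\le2\sum_{l\le j+1-r}Q^{j+1-l}|\tilde x_l| . \tag{22}$$

Let $\Omega\ge4Q$, and define

$$b_j=\Omega^je^{F(j+r)}\quad(j\ge1-r),\qquad |z|_b=\max_{1\le j\le n+1}|z_j|/b_j .$$

Summing geometric series in (22) gives

$$|\tilde x|_b\le\tfrac32|z|_b,\qquad |w_j|\le4Q^rb_{j+1-r}|z|_b . \tag{23}$$

*Step 2: The closed-loop responses.* For $1\le k\le n$ we construct a function $g_k$, equal to $e^{-t}$ times a real polynomial, such that

$$\begin{aligned}g_k^{(j-1)}(0)&=\mathbf 1_{j=k} &&(1\le j\le n),\\ \|g_k^{(j-1)}\|_1&\le C_2n\,e^{F(j+r)-F(k+1)} &&(1\le j\le n+2).\end{aligned} \tag{24}$$

Begin with the real function

$$g(t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1/2}\frac{t^{s-1}}{\Gamma(s)}\,\frac{e^{F(s+1)-F(k+1)}}{k-s}\,ds,\qquad t>0 .$$

In vertical strips within $\operatorname{Re}s\ge-\frac12$, the factor $e^{F(s+1)}$ decays faster than any exponential of $|\operatorname{Im}s|$. We may therefore differentiate under the integral and move the line of integration. Moving it far to the right crosses only the pole at $s=k$. This writes $g$ as $t^{k-1}/(k-1)!$ plus a function whose derivatives of every order, including order zero, tend to zero as $t\downarrow0$. So $g$ has the required initial derivatives.

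In the integral for $g^{(j-1)}$, the first factor becomes $t^{s-j}/\Gamma(s-j+1)$. Move the line to $\operatorname{Re}s=j-\frac12$ or to $\operatorname{Re}s=j-\frac32$. If $j\le k$, the pole is not crossed. If $j>k$, it is cancelled by a zero of the reciprocal gamma function. On either line, with $q=\operatorname{Im}s$,

$$\frac1{|\Gamma(s-j+1)|\,|k-s|}\le Ce^{\pi|q|/2}.$$

By (4),

$$|g^{(j-1)}(t)|\le Cn\,e^{-F(k+1)}\min\left\{t^{-1/2}e^{F(j+r+1/2)},\ t^{-3/2}e^{F(j+r-1/2)}\right\}.$$

Now $\int_0^\infty\min\{At^{-1/2},Bt^{-3/2}\}\,dt=4\sqrt{AB}$, and $F''\le1$ on $[1,\infty)$. Hence $g$ satisfies the bounds in (24).

Functions of the form $e^{-t}$ times a polynomial are dense in $\mathcal L_1(0,\infty)$. Approximate $(D+1)^{n+1}g$ by one of them. Let $g_k$ solve the differential equation with this right side and with the initial values $g(0),\dots,g^{(n)}(0)$. For $m\le n+1$, the operator $D^m(D+1)^{-n-1}$ has $\mathcal L_1$ gain at most $2^m$. A sufficiently close approximation therefore gives (24).

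*Step 3: The controller.* Set $G_{jk}(t)=\Omega^{j-k}g_k^{(j-1)}(\Omega t)$. Then $\dot G_{jk}=G_{j+1,k}$, and $G_{jk}(0)=\mathbf 1_{j=k}$ for $j\le n$. By (24),

$$\|G_{jk}\|_1\le C_2n\,\Omega^{-r}\,b_j/b_{k+1-r}. \tag{25}$$

Choose a realization $[G_{n+1,1}(t),\dots,G_{n+1,n}(t)]=C_ce^{A_ct}B_c$ with $A_c$ Hurwitz. Use the controller

$$\begin{aligned}\chi&=\zeta+B_c[z_1,\dots,z_n]^\top,\qquad z_{n+1}=C_c\chi,\\ \dot\zeta&=A_c\chi-B_c[z_2,\dots,z_{n+1}]^\top,\qquad\zeta(0)=0 .\end{aligned}$$

It gives $\dot\chi=A_c\chi+B_cw$. Consequently

$$z_j(t)=\sum_{k=1}^n\big(G_{jk}(t)z_k(0)+(G_{jk}*w_k)(t)\big) \tag{26}$$

holds for $j=n+1$. It follows for $j=n,\dots,1$ in turn, because both sides have the same derivative and the same initial value.

Take $\Omega=8C_2n^2Q$. By (23) and (25), the convolution terms in (26) have weighted norm at most

$$4C_2n^2(Q/\Omega)^r\sup_{t'\le t}|z(t')|_b\le\tfrac12\sup_{t'\le t}|z(t')|_b .$$

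For the other terms, (21) gives $|z_k(0)|\le Q^k|X_n(0)|$, and

$$\|G_{jk}\|_\infty\le\|G_{j+1,k}\|_1\le C_2n\,\Omega^{-k}e^{F'(n+2+r)}b_j .$$

Thus $\sup_t|z(t)|_b\le e^{C\sqrt n}|X_n(0)|$. By (23), $|x_j|\le\frac32\kappa^nb_{n+1}|z|_b$ for $j\le n+1$. Also,

$$\log b_{n+1}=F(n+1+r)+(n+1)\log\Omega\le F(n)+Cn\log(\kappa n).$$

This proves (19) without the decay factor. Since $w$ and $z$ are bounded, so are $\chi$ and $\zeta$.

Finally, the variables $e^tx_i$ and $e^tu$ obey a plant in $\mathcal C_n(\kappa+1)$. Apply the construction to that plant, and multiply the controller state by $e^{-t}$. By linearity, the result is a controller in the original variables, with an extra term $-\zeta$ in its state equation. This proves (19) and the convergence of the controller state. ∎

The two theorems immediately give the following answer to the questions in Section 1.

**Corollary 1:** *Fix $\kappa\ge2$. For $n\ge2$ and $1\le r\le n$,*

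$$-Cn\log\frac{2n}{r}\ \le\ \log P_n(r)-\frac\pi3\frac{n^{3/2}}{\sqrt r}\ \le\ Cn\log(\kappa n).$$

*In particular, as $n\to\infty$ with $r=r(n)$:*

1. *If $r=o(n/\log^2n)$, then $\log P_n(r)\sim\frac\pi3n^{3/2}/\sqrt r$. This remains true when only plants with two pieces are allowed.*
2. *We have $P_n(r)=e^{O(n\log n)}$ if and only if $\liminf\, r\log^2n/n>0$.*
3. *If $P_n(r)=e^{O(n)}$, then $\liminf\, r/n>0$.*

The classical strict feedback form [2, 3] has unit input functions. For that form one derivative is saved. The case with no rate bound extends to unknown nonlinear pieces, and so quantifies the linear stabilizability shown in [5].

**Corollary 2:** *Let $0\le r\le n-1$, and restrict the definition of $P_n(r)$ to plants with all $\psi_i^j=1$. Then*

$$\left|\log P_n(r)-\frac\pi3\frac{n^{3/2}}{\sqrt{r+1}}\right|\le Cn\log(\kappa n).$$

*Moreover, one linear time-invariant controller, which depends only on $n$ and $\kappa$ and does not measure $v$, gives (19) with $F(n)=\frac\pi3n^{3/2}$ for all $v\in\mathcal V_0$ and all locally Lipschitz pieces with $\psi_i^j=1$ and $|\phi_i^j(X_i)|\le\kappa\sum_{l\le i}|x_l|$.*

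*Proof:* If all $\psi_i=1$, a nonzero monomial in (20) can contain a derivative move only after a downward move. Hence, for $j>l$, the entry $Z_{jl}$ involves derivatives of order at most $j-l-1$. The proof of Theorem 2 therefore applies with $r+1$ in place of $r$. When $r=0$, we have $z_j=x_j$, and $w_j$ is the interpolated drift. The rest of that proof uses only (22), which follows from the stated growth bound. This proves the upper bounds.

For the lower bound, take Example A with $r+1$ in place of $r$; the cases excluded in its construction are again trivial. The variables $\tilde x_i=\Psi_ix_i$, $i\le n+1$, satisfy

$$\dot{\tilde x}_i=(1+\eta_i)\tilde x_i+\tilde x_{i+1},\qquad \eta_i=D\sum_{l<i}\log(1+\delta_l).$$

For schedules in $\mathcal W$ and $1\le m\le r+1$, (11) and the series for the logarithm give

$$|D^m\log(1+\delta_l)|\le\sum_{\nu\ge1}\varepsilon^\nu\nu^{m-1}\le\varepsilon\sum_{\nu\ge1}(2^r\varepsilon)^{\nu-1}\le2\varepsilon .$$

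Since $\varepsilon\le1/(8n^3)$, we have $\sum_i|\eta_i^{(m)}|\le1/(4n)$ for $0\le m\le r$. Thus $\tilde v_i=\frac1{2n}+\eta_i$, $i=1,\dots,n$, is a schedule in $\mathcal V_r$ that depends causally on $v$. The transformed plant is the interpolation, by $\tilde v$, of the $n+1$ pieces

$$\psi_i^j=1,\qquad \phi_i^j=\left(1-\tfrac1{2n}+\mathbf 1_{i=j}\right)\tilde x_i .$$

A causal controller for this plant gives one for (10) on $\mathcal W$, which is all that the proof of Theorem 1 uses. Since $\Psi_i(0)=1$ and $\frac12\le\Psi_i\le2$, the lower bound transfers with the loss of a factor of two. ∎

## 3 Conclusions

We have determined, up to a factor $e^{O(n\log n)}$, the best worst-case transient for interpolations of known linear strict feedback pieces with uniformly bounded coefficients and uniformly positive input functions. With unit bounds on $r\ge1$ derivatives of the schedule, its exponent is $\frac\pi3n^{3/2}/\sqrt r$. For these plants, the $n-1$ derivatives assumed in [1] can be reduced to order $n/\log^2n$, and no further, if a peak of $e^{O(n\log n)}$ is acceptable. No guarantee based on $o(n)$ derivatives can have the order $e^{O(n)}$ of the frozen plants.

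The results concern growth with the order, and the absolute constants have not been optimized. The leading term is not identified when $r$ is of order $n/\log^2n$ or larger. In particular, we have not decided whether $P_n(n-1)=e^{O(n)}$. Apart from the last statement of Corollary 2, the upper bounds use linear pieces that are known to the controller. The lower bounds remain valid for any larger class of unknown or nonlinear plants.
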